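\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Obtaining optimal institutional incentives for public cooperation
by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An institution can raise cooperation in a public goods dilemma by rewarding
or by punishing, and it has to pay for either. For replicator dynamics in a
well-mixed population, with quadratic cost and free terminal time, Wang, Chen
and Szolnoki derived the cheapest rewarding and punishing strategies from the
Hamilton-Jacobi-Bellman equation. In this work we prove their result by
completing one square and integrating. The cost of any strategy that raises
cooperation from $x_0>0$ to $1-\delta<1$ equals a constant plus a multiple of
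its integrated squared deviation from twice the break-even incentive. This
identity treats reward and punishment together, uses no theorem of control
theory, and gives existence, global optimality, uniqueness and the minimal
cost at once. We also show that the target $\delta=0$ cannot be attained at
finite cost. Finally, for equal leverages and $\delta>0$, we prove that optimal
punishment is cheaper than optimal reward exactly when $x_0>\delta$.
\end{abstract}

\begin{keyword}
Replicator equation\sep Institutional incentives\sep Optimal control\sep
Public goods game
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a public goods dilemma defectors earn more than cooperators, so selection
works against the behavior that benefits the group. An institution can reverse
this ranking by rewarding cooperators or by fining defectors. Since both
measures consume resources, one would like to know how to reach a prescribed
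level of cooperation as cheaply as possible.

Sasaki et al.\ studied institutional reward and punishment at a fixed per
capita incentive \cite{sasaki12}, and Chen et al.\ showed the advantage of
switching from the first to the second as cooperation spreads \cite{chen15}.
Subsequently, Wang, Chen and Szolnoki let the incentive vary in time and
minimized a quadratic cumulative cost \cite{wang19}. Their main result gives
the optimal rewarding and punishing strategies explicitly and shows that both
produce the same logistic trajectory. Related problems have since been solved
for structured populations \cite{wang23}, for combined incentives
\cite{wangcao23}, and for errors in payoff observation \cite{wang26}. Recently,
Aurachman and Punzo have considered scalar and networked versions of the
prisoner's dilemma \cite{aurachman26}.

The derivations in Refs.~\cite{wang19,wang23,wangcao23,wang26,aurachman26} all
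rest on the Hamilton-Jacobi-Bellman (HJB) equation, and we know of no other
published proof of the result of Ref.~\cite{wang19}. In this approach one
introduces the optimal cost function, takes it to be differentiable and
independent of time, minimizes a Hamiltonian, solves a quadratic equation for
the derivative of the optimal cost, and discards one root. To conclude that the
resulting strategy beats every competitor, one then needs a verification
argument, which Ref.~\cite{wang19} leaves to the general theory.

In this work we replace all of these steps by the identity
\begin{equation}
v^2=(v-2k)^2+4k(v-k). \label{square}
\end{equation}
Here $k$ is the payoff disadvantage of a cooperator and $v$ is the compensation
supplied by the incentive. The population moves at a speed proportional to
$v-k$, so the contribution of the last term to the cost depends only on the
initial and terminal states. What remains is a square, and the best choice is
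$v=2k$. The device itself is classical. In particular, it is how one computes
the least action needed to climb against a gradient flow in the theory of
Freidlin and Wentzell \cite[Chapter~4]{fw12}, where the minimizer is the
time-reversed flow. Our contribution is to observe that it solves the two
incentive problems completely. As a by-product we prove the cost comparison
between reward and punishment that was found numerically in Ref.~\cite{wang19}.

\section{Model and methods}

\subsection{Public goods game with incentives}

We use the model of Ref.~\cite{wang19}. Groups of $n\geq2$ players are drawn at
random from an infinite, well-mixed population. Every cooperator pays $c>0$
into a pool, whose content is multiplied by $r$, with $1<r<n$, and shared by the
whole group. Cooperating instead of defecting therefore lowers a player's
payoff by
$$
k=\frac{(n-r)c}{n}>0.
$$
The institution assigns an amount $nu$ to each group, where the per capita
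incentive $u$ may depend on time. Under reward this amount is divided equally
among the cooperators, and under punishment it is divided equally, as a fine,
among the defectors. As in Ref.~\cite{wang19}, both incentives have leverage one.

\subsection{Replicator dynamics}

Let $x$ be the fraction of cooperators. Since
$\frac{n}{j+1}\binom{n-1}{j}=\binom{n}{j+1}$, the expected reward of a
cooperator is
$$
\sum_{j=0}^{n-1}\binom{n-1}{j}x^j(1-x)^{n-1-j}\frac{nu}{j+1}
=u\,\frac{1-(1-x)^n}{x}.
$$
The expected fine of a defector is obtained by exchanging $x$ and $1-x$. In both
cases the replicator equation thus reads
\begin{equation}
\dot x=x(1-x)\,[u\,g(x)-k], \label{rep}
\end{equation}
where $g=g_R$ for reward and $g=g_P$ for punishment, with
\begin{equation}
g_P(x)=\frac{1-x^n}{1-x}=1+x+\dots+x^{n-1},\qquad g_R(x)=g_P(1-x). \label{gain}
\end{equation}
Both functions are polynomials satisfying $1\leq g\leq n$ on $[0,1]$. We call
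$k/g(x)$ the break-even incentive, because it holds the population at rest.

\subsection{Optimal control problems}

Fix an initial level $x_0$ and a target $1-\delta>x_0$. We take $x_0>0$, since
no incentive moves the system away from $x=0$. A strategy consists of a finite
terminal time $t_f$, which is free, and a square-integrable function $u\geq0$ on
$[0,t_f]$. It is \emph{admissible} if it has an absolutely continuous trajectory
$x$ that satisfies Eq.~(\ref{rep}) almost everywhere, with $x(0)=x_0$ and
$x(t_f)=1-\delta$. We do not require $u$ to be continuous or of feedback form,
nor $x$ to be monotone. The problem is to minimize the cumulative cost
\begin{equation}
J=\int_0^{t_f}\frac{(nu)^2}{2}\,dt \label{cost}
\end{equation}
over all admissible strategies.

\section{Results}

\subsection{Optimal strategies of positive and negative incentive}

The following theorem is the main result of Ref.~\cite{wang19}, supplemented by
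uniqueness and by the value of the minimum (for the proof see Appendix~A).

\begin{theorem}\label{main}
Let $0<x_0<1-\delta<1$. For reward and for punishment, the cost $J$ has a unique
minimizer among admissible strategies, up to changes on a set of times of
measure zero. It is twice the break-even incentive, that is,
\begin{equation}
u_R^*=\frac{2(n-r)c}{n}\,\frac{x}{1-(1-x)^n},\qquad
u_P^*=\frac{2(n-r)c}{n}\,\frac{1-x}{1-x^n}, \label{opt}
\end{equation}
respectively. In both cases the trajectory and the terminal time are
\begin{equation}
x^*(t)=\frac{1}{1+(\frac{1}{x_0}-1)e^{-kt}},\qquad
t_f^*=\frac1k\ln\frac{(1-x_0)(1-\delta)}{x_0\,\delta}. \label{logistic}
\end{equation}
The minimal cost, with $g=g_R$ or $g=g_P$ respectively, is
\begin{equation}
J^*=2n^2k\int_{x_0}^{1-\delta}\frac{dy}{y(1-y)\,g(y)^2}. \label{value}
\end{equation}
\end{theorem}

For example, take $n=5$, $r=3$, $c=1$, $x_0=0.5$ and $\delta=0.01$. Then
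Eq.~(\ref{value}) gives about $68.6$ for reward and $7.8$ for punishment, in
agreement with the numerical values in Ref.~\cite{wang19}.

\subsection{Full cooperation as the target}

The formulation of Ref.~\cite{wang19} also permits $\delta=0$, a case handled
there by letting $\delta\to0$. A limiting interpretation is in fact necessary.
The first step of Appendix~A shows that no strategy reaches $x=1$ in finite
time. If instead $x(t)\to1$ as $t\to\infty$, the trajectory passes through every
level $z\in(x_0,1)$. By Theorem~\ref{main} and $g\leq n$, its total cost is at
least
$$
2k\int_{x_0}^{z}\frac{dy}{y(1-y)}
$$
for every such $z$, and hence is infinite.

On the other hand, the feedback laws in Eq.~(\ref{opt}) do not depend on
$\delta$. Applied for all $t\geq0$, they drive the system to full cooperation
by Eq.~(\ref{logistic}), and they reach every level $z\in(x_0,1)$ at the least
possible cost.

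\subsection{Comparison of the two minimal costs}

Write $J_R^*$ and $J_P^*$ for the minimal costs of reward and punishment. The
numerical calculations of Ref.~\cite{wang19}, made with $\delta=0.01$, gave
$J_P^*<J_R^*$ for nearly all initial levels. Equation~(\ref{value}) yields the
exact condition (for the proof see Appendix~B).

\begin{corollary}\label{compare}
Let $0<x_0<1-\delta<1$. Then $J_R^*-J_P^*$ has the same sign as $x_0-\delta$.
Thus punishment is cheaper if $x_0>\delta$, reward is cheaper if $x_0<\delta$,
and the two costs are equal if $x_0=\delta$.
\end{corollary}

The threshold does not depend on $n$, $r$ or $c$. The same threshold was found
earlier for the prisoner's dilemma, where the two costs were evaluated in
closed form \cite{wang23,wangcao23}. Our argument needs only the symmetry in
Eq.~(\ref{gain}) and the monotonicity of $g_P$.

\section{Discussion}

We have obtained the optimal incentives of Ref.~\cite{wang19} from one algebraic
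identity and the fundamental theorem of calculus. The optimal strategy need not
be guessed in advance, since it is read off from the square. The calculation
also explains why reward and punishment lead to the same trajectory. Whatever
$g$ is, the square vanishes when $ug=2k$. This changes the payoff difference
from $-k$ to $k$, so the population retraces its uncontrolled decline backwards
in time.

The form of the game plays little role. Suppose that a state in $(0,1)$ obeys
$\dot x=q(x)[u-h(x)]$ and that the running cost is $w(x)u^2$, where $q$, $h$ and
$w$ are positive and continuous. Then
$$
wu^2=w\,(u-2h)^2+\frac{4wh}{q}\,\dot x ,
$$
so $u=2h(x)$ is the cheapest way to reach a higher level in $(0,1)$ when the
terminal time is free. This recovers, for instance, the protocols in Theorems~1
and~2 of Ref.~\cite{wangcao23} and in Theorem~1 of Ref.~\cite{aurachman26}.

The argument does rely on a scalar state and a free terminal time. The former
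makes the last term a total derivative, and the latter allows the square to
vanish. We therefore make no claim about models with a deadline or with several
state variables, such as the network models of Ref.~\cite{aurachman26}.

\section*{Appendix A: Proof of the optimal rewarding and punishing strategies}

Let $g=g_R$ or $g=g_P$, and consider any strategy with a trajectory starting
from $x_0\in(0,1)$. We first note that the trajectory stays in $(0,1)$. Indeed,
$m=ug(x)-k$ is integrable on $[0,t_f]$, and Eq.~(\ref{rep}), read as a linear
equation for $x$ and for $1-x$, gives
$$
x(t)=x_0\,e^{\int_0^t(1-x)m\,ds}>0,\qquad
1-x(t)=(1-x_0)\,e^{-\int_0^t xm\,ds}>0.
$$

Now let the strategy be admissible. Put $v=ug(x)$ in Eq.~(\ref{square}) and
divide by $g(x)^2$. Since $v-k=\dot x/[x(1-x)]$ by Eq.~(\ref{rep}), we have,
almost everywhere,
\begin{equation}
u^2=\Big(u-\frac{2k}{g(x)}\Big)^2+\frac{4k\,\dot x}{x(1-x)\,g(x)^2}. \tag{A1}
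\end{equation}
The last term is $\frac{d}{dt}F(x(t))$, where $F$ is a primitive of the
continuous function $4k/[y(1-y)g(y)^2]$ on $(0,1)$. Its integral is therefore
$F(1-\delta)-F(x_0)$, whether or not $x$ is monotone. Multiplying Eq.~(A1) by
$n^2/2$ and integrating, we obtain
\begin{equation}
J=J^*+\frac{n^2}{2}\int_0^{t_f}\Big(u-\frac{2k}{g(x)}\Big)^2dt, \tag{A2}
\end{equation}
where $J^*$ denotes the right-hand side of Eq.~(\ref{value}).

Hence $J\geq J^*$, with equality if and only if $u=2k/g(x)$ almost everywhere,
which is Eq.~(\ref{opt}). In that case Eq.~(\ref{rep}) is the logistic equation
$\dot x=kx(1-x)$. Its unique solution from $x_0$ is $x^*$, which equals
$1-\delta$ only at $t=t_f^*$. Conversely, the positive continuous function
$u(t)=2k/g(x^*(t))$ on $[0,t_f^*]$ has the trajectory $x^*$, so it is admissible
and attains $J^*$. This proves Theorem~\ref{main}. \qed

\section*{Appendix B: Proof of the cost comparison}

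By Eq.~(\ref{value}),
\begin{equation}
J_R^*-J_P^*=2n^2k\,[\Phi(1-\delta)-\Phi(x_0)], \tag{B1}
\end{equation}
where
$$
\Phi(z)=\int_{1/2}^{z}\Big[\frac{1}{g_P(1-y)^2}-\frac{1}{g_P(y)^2}\Big]
\frac{dy}{y(1-y)}.
$$
The integrand is odd under $y\mapsto1-y$. It is positive for $y>1/2$, because
$g_P$ is strictly increasing when $n\geq2$. Thus $\Phi(z)$ is a strictly
increasing function of $|z-1/2|$, and the difference in Eq.~(B1) has the sign of
\begin{equation}
\Big(\frac12-\delta\Big)^2-\Big(x_0-\frac12\Big)^2
=(1-\delta-x_0)(x_0-\delta). \tag{B2}
\end{equation}
The first factor on the right is positive, which proves
Corollary~\ref{compare}. \qed

\end{document}
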